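# Order-Optimal Polynomial Parametrization for Adaptive LQ Control of Controllable LTI Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** A division-free regression equation for the linear quadratic (LQ) gain amounts to a rational formula for that gain in the entries of the plant matrices. The degree of the formula is the power to which the excitation signal is raised. We determine the least possible degree, up to a factor polynomial in the plant order. Consider state-feedback plants of order $n\ge2$ with at most $n$ inputs and unit cost weights. Let their matrices have norm at most $\kappa$, and let the least singular value of the controllability matrix be at least $1/\kappa$. An explicit formula of degree $n^{O(1)}\log\kappa\,\log(\kappa/\varepsilon)$ attains the optimal cost within a factor $1+\varepsilon$ on this class. The same formula stabilizes every controllable plant, inside the class or not. For large $\kappa$, no formula has degree of lower order than $\log\kappa\,\log(\kappa/\varepsilon)$. Formulas that replace the exponential of the Hamiltonian matrix by a fixed rational function, such as a Taylor or Padé approximant, need degree of order at least $\kappa^2\log(2/\varepsilon)$ already for two states and two inputs. With noise-free data and finite excitation, the new parametrization gives an exponentially convergent adaptive regulator. All results are in exact arithmetic.

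## 1 Introduction

Adaptive LQ regulators for unknown linear plants are mostly designed by policy iteration [2, 3] or by self-tuning. Classical policy iteration starts from a stabilizing gain. Direct self-tuning needs no such gain, but it needs a regression equation (RE) whose unknown is the controller itself. For model reference and pole placement designs such equations exist, because the gain is rational in the plant parameters. The LQ gain is not rational.

Glushchenko and Lastochkin [1] obtained an approximate RE. Dynamic regressor extension and mixing (DREM) [4] gives them a scalar signal $\varphi$ and the products $\varphi A$, $\varphi B$. They substitute these into a Taylor polynomial of $e^{D\tau}$, where $D$ is the Hamiltonian matrix, and clear all denominators.

Three difficulties remain. The truncation leaves an unknown disturbance in the RE, and stability is proved only if it is small. The regressor is a power of $\varphi$ that grows with the Taylor order, so accuracy is paid for in excitation. Finally, the construction degenerates when the eigenvalues of $D$ are widely spread. The conclusion of [1] asks for a more reliable parametrization and suggests Padé approximation.

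The underlying question is how small the degree of a near-optimal formula can be, and whether such a formula can stabilize all controllable plants. Related work falls into three groups.

**Fixed functions of the Hamiltonian.** Taylor and Padé approximants, powers of the Cayley transform and rational sign iterations [5] apply one scalar function to $D$. We show that this way of forming the gain is exponentially worse than necessary in its dependence on conditioning.

**Algebraic and numerical methods.** Parametric spectral factorization [6] describes the solution exactly, as an algebraic function. The theory of polynomial and rational feedback for parametrized families [7] addresses stability rather than cost. Algorithms for roots and spectral factors [8, 9] branch on their data, so they do not produce a single formula.

**Rational approximation.** After Zolotarev's work, Newman [10] proved that $|t|$ has root-exponential rational approximations. Boullé, Herremans and Huybrechs [11] treat bivariate functions with known curves of singularities. Here the number of variables grows with $n$, the degree must stay polynomial in $n$, and stability is required on the whole unbounded set of controllable plants.

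The contributions are as follows.

- **C1** An explicit formula of degree $n^{O(1)}\log\kappa\,\log(\kappa/\varepsilon)$ is $\varepsilon$-optimal on the class of plants with conditioning $\kappa$. It takes $(n\log(\kappa/\varepsilon))^{O(1)}$ operations.
- **C2** For every controllable plant, this formula returns the exact LQ gain for some larger state weight. Its RE has no disturbance, and an underestimated $\kappa$ cannot destabilize the limiting loop.
- **C3** For each fixed $n\ge2$ and large $\kappa$, the order of the degree is optimal jointly in $\kappa$ and $\varepsilon$.
- **C4** With two states and two inputs, every rational replacement for the exponential in [1] needs degree at least $\kappa^2\ln(2/\varepsilon)/(2\pi)$.

To our knowledge, these bounds are new. The main new tool is a polynomial Gram matrix in whose inner product a companion matrix is almost normal. We combine it with three known ideas: rational approximation by the trapezoidal rule [12, 13], optimization over shift-invariant trajectory spaces [14], and bases generated by all-pass cascades [15]. The lower bound C3 uses Newman's logarithmic integral [10].

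Section 2 states the problem. Section 3 gives the parametrization and the adaptive law, and Section 4 gives the lower bounds. Proofs are in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. The logarithm $\log$ is binary. Constants in $O(\cdot)$ are absolute. A rational matrix has *degree at most $d$ on a set* if it is a polynomial matrix divided by a scalar polynomial, both of total degree at most $d$, and the denominator has no zeros on that set.

**Definition 1.** A continuous scalar signal $\varphi$ is finitely exciting ($\varphi\in\mathrm{FE}$) on $[0,t_e]$ if $\int_0^{t_e}\varphi^2dt>0$.

## 2 Problem statement

Consider the plant
$$\dot x=Ax+Bu-B_rr,\qquad x\in\mathbb R^n,\quad u,r\in\mathbb R^m,\quad n\ge2,\quad 1\le m\le n. \tag{1}$$
The state is measured, $B_r$ is known, and $r$ is a known bounded piecewise constant reference. The pair $(A,B)$ is unknown and controllable. This includes the plant with integral action in [1].

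Known positive definite weights can be made equal to the identity by a linear change of $x$ and $u$, which preserves degrees. We therefore take, for $r=0$,
$$J=\int_0^\infty(|x|^2+|u|^2)\,dt .$$
For constant $r$, the same cost applies to deviations from the steady state. Its minimum is $x_0^{\rm T}Px_0$, attained by $K^*=-B^{\rm T}P$, where $P>0$ solves
$$A^{\rm T}P+PA-PBB^{\rm T}P+I=0. \tag{2}$$
The eigenvalues of
$$D=\begin{bmatrix}-A&BB^{\rm T}\\ I&A^{\rm T}\end{bmatrix}$$
are those of $F=A+BK^*$ and their negatives. A stabilizing gain $K$ has cost $x_0^{\rm T}P_Kx_0$, where
$$(A+BK)^{\rm T}P_K+P_K(A+BK)+I+K^{\rm T}K=0. \tag{3}$$
It is *$\varepsilon$-optimal* if $P_K\le(1+\varepsilon)P$.

For $\kappa\ge2$, let
$$\mathcal P_\kappa=\{(A,B):\ \|A\|\le\kappa,\ \|B\|\le\kappa,\ \sigma_{\min}[B\ \ AB\ \cdots\ A^{n-1}B]\ge1/\kappa\}.$$
Every controllable pair lies in $\mathcal P_\kappa$ for large $\kappa$.

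**Assumption 1.** The signals $\varphi(t)$, $z_A(t)=\varphi(t)A$ and $z_B(t)=\varphi(t)B$ are available, with $\varphi$ continuous and $|\varphi|\le1$.

For noise-free measurements, filtering and DREM produce such signals [1, Section 3.1].

**Definition 2.** A *parametrization of degree $d$* is a pair of real polynomials $Y(A,B)\in\mathbb R^{m\times n}$, $\Delta(A,B)\in\mathbb R$ of total degree at most $d$. It is *$(\kappa,\varepsilon)$-optimal* if, everywhere on $\mathcal P_\kappa$, $\Delta\ne0$ and $K=Y/\Delta$ is $\varepsilon$-optimal.

**Remark 1.** The expressions $\varphi^dY(z_A/\varphi,z_B/\varphi)$ and $\varphi^d\Delta(z_A/\varphi,z_B/\varphi)$ are polynomials in the available signals. They form an RE for $K$ with the scalar regressor $\varphi^d\Delta(A,B)$. Conversely, fixing $\varphi\neq0$ in an RE whose terms are polynomials of degree $d$ in these signals gives a parametrization of degree $d$.

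*Goal.* Find the least degree of a $(\kappa,\varepsilon)$-optimal parametrization, and attain it with one that stabilizes every controllable plant.

## 3 Main result

We first approximate the optimal closed-loop poles by the eigenvalues of rational matrices that are always Hurwitz. We then minimize $J$ over trajectories built from these poles.

### 3.1 Parametrization of the closed-loop poles

For a polynomial $f$, write $f_k=f^{(k)}/k!$. Thom's lemma distinguishes real roots by the signs of the derivatives [16]. We need a quantitative complex counterpart.

**Proposition 1.** Let $f$ be monic of degree $N\ge2$, and let $z,w$ be roots with $|z-w|\ge\delta$, where $0<\delta\le1$. Then for some $k\in\{1,\dots,N-1\}$,
$$|f_k(z)-f_k(w)|\ge\frac1{4N}\max\{|f_k(z)|,\ |f_k(w)|,\ \delta^N\}.$$

*Proof.* See Appendix A.

Let $\chi$ be a real monic polynomial of degree $N\ge2$. Fix an integer $\ell\ge N$ and put $N_1=N^2+1$. For each $a\in\{1,\dots,N\}$ and $b\in\{0,\dots,N_1-1\}$, we construct a matrix $Z_{ab}$.

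Put $f=\chi+2ae^{-N\ell}$. Let $C$ be its companion matrix, that is, multiplication by $s$ on $\mathbb R[s]/(f)$ in the basis $1,s,\dots,s^{N-1}$. Let $e_1$ be the first coordinate vector. Define
$$\mathcal K(s,s')=\prod_{k=1}^{N-1}\ \prod_{|l|\le3N^3\ell}\big(4^l+f_k(s)f_k(s')\big)^{2048N^2\ell}=\sum_{i,j}\mathcal K_{ij}s^is'^j,$$
$$G=\sum_{i,j}\mathcal K_{ij}\,C^ie_1e_1^{\rm T}(C^{\rm T})^j. \tag{4}$$
Let $\mathcal L$ be the operator $X\mapsto(CX+XC^{\rm T})/2$ on $N\times N$ matrices. Set
$$\xi_j=e^{(j+b/N_1)/\ell},\qquad \mathcal X_j=\mathcal L^2+\xi_j^2I,\qquad \nu=e^{-\ell}\big(2N_1\ell e^{4\ell}\big)^{-N^2},$$
$$S=\frac{\sqrt2}{\pi\ell}\sum_{|j|\le2\ell^2}\frac{\xi_j^{1/2}\det\mathcal X_j}{(\det\mathcal X_j)^2+\nu^2}\ \mathrm{adj}(\mathcal X_j)\,\mathcal L^2G, \tag{5}$$
$$Z_{ab}=\tfrac12(CG-GC^{\rm T})G^{-1}-(SG^{-1})^2-e^{-\ell}I. \tag{6}$$

The first term of (6) extracts the imaginary parts of the roots, and the second the absolute values of their real parts. The index $a$ serves to split multiple roots. The index $b$ serves to avoid singular operators $\mathcal X_j$.

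**Proposition 2.**

a) For every real monic $\chi$ of degree $N$, we have $G>0$, and all $Z_{ab}$ are Hurwitz. As functions of the coefficients of $\chi$, they have degree at most $N^{O(1)}\ell^2$ on $\mathbb R^N$.

b) If the roots $\zeta_j$ of $\chi$ lie in the closed unit disc, then some $Z_{ab}$ is similar to
$$\mathrm{diag}\big(-|\mathrm{Re}\,\zeta_j|+\mathrm i\,\mathrm{Im}\,\zeta_j\big)+E',\qquad\|E'\|=O(Ne^{-\ell}).$$

*Proof.* See Appendix B.

### 3.2 Parametrization of the gain

Let $q$ be a real monic Hurwitz polynomial of degree $p\ge n$, and let $\rho\ge1$ be an integer. Denote by $\mathcal E$ the space of real solutions of $q(d/dt)^\rho y=0$. As in [14], define
$$x_0^{\rm T}\hat Px_0=\min\{J:\ \dot x=Ax+Bu,\ x(0)=x_0,\ \text{all components of }x,u\text{ lie in }\mathcal E\}. \tag{7}$$

To write $\hat P$ explicitly, let $C_q$ be the companion matrix of $q$, and let $W$ solve $C_qW+WC_q^{\rm T}=-e_1e_1^{\rm T}$. Let $\mathbf Z$ be block lower triangular, with $\rho$ diagonal blocks $C_q$ and all lower blocks equal to $-e_1e_1^{\rm T}W^{-1}$. Let $\mathbf e$ stack $\rho$ copies of $e_1$, and put $\mathbf W=I_\rho\otimes W$.

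For $X\in\mathbb R^{n\times p\rho}$ and $U\in\mathbb R^{m\times p\rho}$, let $T$ be the matrix of the linear map
$$\mathrm{vec}\begin{bmatrix}X\\U\end{bmatrix}\mapsto\big(\mathrm{vec}(X\mathbf Z-AX-BU),\ X\mathbf e\big).$$

**Proposition 3.** Let $(A,B)$ be controllable.

a) $T$ has full row rank, and $\hat P$ is the last $n\times n$ diagonal block of
$$\big(T(\mathbf W^{-1}\otimes I_{n+m})T^{\rm T}\big)^{-1}. \tag{8}$$

b) $\hat P>0$ and $\hat Q:=\hat PBB^{\rm T}\hat P-A^{\rm T}\hat P-\hat PA\ge I$. For $K=-B^{\rm T}\hat P$, the matrix $A+gBK$ is Hurwitz for all $g\ge1/2$, and $P_K\le\hat P$.

*Proof.* See Appendix C.

Now take $N=2n$ and
$$\chi(s)=\det\Big(sI-\frac{D}{2\kappa^2}\Big),\qquad q(s)=\prod_{a,b}\det(sI-2\kappa^2Z_{ab}),$$
$$\ell=\lceil c_1n\log\kappa\rceil,\qquad\rho=5n+\Big\lceil\frac{\log(1/\varepsilon)}{\log\kappa}\Big\rceil. \tag{9}$$
All candidates $Z_{ab}$ enter $q$, so the accurate one never has to be identified.

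**Theorem 1.** There are absolute constants $c_0,c_1$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le1$, and let $K=-B^{\rm T}\hat P$ be defined by (4)–(9).

a) On the set of all controllable pairs, $\hat P$ and $K$ have degree at most
$$n^{c_0}\log\kappa\,\log(\kappa/\varepsilon).$$
Their numerators and denominators can be evaluated from $A$, $B$ and precomputed constants by $(n\log(\kappa/\varepsilon))^{c_0}$ additions and multiplications.

b) For every controllable pair, $K$ is the LQ gain for input weight $I$ and a state weight $\hat Q\ge I$. It is stabilizing, with gain margin $[1/2,\infty)$.

c) On $\mathcal P_\kappa$, the gain $K$ is $\varepsilon$-optimal.

*Proof.* See Appendix D.

### 3.3 Regression equation and adaptive law

Define the feedforward gain as in [1], with $\hat P$ in place of $P$:
$$K_r=-B^{\rm T}(A+BK)^{-\rm T}\hat PB_r,\qquad\theta^{\rm T}=[K\ \ K_r].$$
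By Theorem 1, $\theta=Y_\theta/\Delta_\theta$ has degree $d\le n^{O(1)}\log\kappa\,\log(\kappa/\varepsilon)$ on the controllable pairs. Remark 1 gives measurable signals that satisfy exactly
$$y_\theta(t)=\Delta(t)\theta,\qquad\Delta(t)=\varphi^d(t)\Delta_\theta(A,B). \tag{10}$$
For $\sigma,\gamma>0$, we use the integral filter of [1] and a gradient law:
$$\dot\Omega=e^{-\sigma t}\Delta^2,\qquad\dot\Upsilon=e^{-\sigma t}\Delta y_\theta,\qquad\Omega(0)=0,\quad\Upsilon(0)=0,$$
$$\dot{\hat\theta}=-\gamma(\Omega\hat\theta-\Upsilon),\qquad u=\hat\theta^{\rm T}\begin{bmatrix}x\\r\end{bmatrix}. \tag{11}$$
The reference model is $\dot x_{ref}=(A+BK)x_{ref}+(BK_r-B_r)r$.

**Theorem 2.** Let $(A,B)$ be any controllable pair. Suppose that Assumption 1 holds and that $\varphi\in\mathrm{FE}$ along the closed-loop trajectory. Then, whatever the initial state and estimate, $x$, $u$ and $\hat\theta$ are bounded, and $x-x_{ref}$ and $\hat\theta-\theta$ tend to zero exponentially. Each entry of $\hat\theta-\theta$ is nonincreasing in absolute value. If $(A,B)\in\mathcal P_\kappa$, the limiting feedback is $\varepsilon$-optimal.

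*Proof.* See Appendix E.

**Remark 2.** There is no horizon to select and no smallness condition on a truncation error. The convergence in Theorem 2 holds for every choice of $\kappa$ and $\varepsilon$. Its rate depends on the plant and on the excitation level.

## 4 Lower bounds

Call a parametrization *Hamiltonian* if there is a nonzero real rational function $f$ of one variable, independent of the plant, such that
$$Y/\Delta=-B^{\rm T}\Phi_{21}\Phi_{11}^{-1},\qquad\Phi=f(D),$$
wherever both sides are defined. Here $\Phi_{ij}$ are the $n\times n$ blocks of $\Phi$. The function $f$ may depend on $\kappa$ and $\varepsilon$. In [1] it is a Taylor polynomial of $e^{\tau s}$.

**Theorem 3.** Let $0<\varepsilon\le1$.

a) There is an absolute constant $c_2>0$ such that, for $n\ge2$, $1\le m\le n$ and $\kappa\ge\kappa_0(n)$, every $(\kappa,\varepsilon)$-optimal parametrization has degree
$$d\ge c_2\log\kappa\,\log(\kappa/\varepsilon).$$

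b) For $n=m=2$ and $\kappa\ge2$, every $(\kappa,\varepsilon)$-optimal Hamiltonian parametrization has degree
$$d\ge\frac{\kappa^2}{2\pi}\ln\frac2\varepsilon .$$

*Proof.* See Appendix F.

For fixed dimensions and large $\kappa$, the least degree is therefore $\Theta(\log\kappa\,\log(\kappa/\varepsilon))$. Stabilizing all other controllable plants does not raise this order. Letting $\varepsilon\to0$ also shows that no parametrization gives the optimal gain exactly.

**Remark 3.** Theorem 3 concerns static polynomial processing of the DREM signals, with $A$ and $B$ treated as unstructured matrices, as in [1]. It does not restrict schemes that branch or that integrate a Riccati equation online.

## 5 Conclusion

The degree of a division-free RE for near-optimal LQ control has been determined up to a factor polynomial in the plant order. It is polylogarithmic in the conditioning and logarithmic in the accuracy. It is attained by a formula that stabilizes every controllable plant, and in general it cannot be attained by improving the approximation of the Hamiltonian exponential.

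The constants and the exponent of $n$ are large and have not been optimized. No claim is made about floating-point behavior. The sharp dependence on $n$ and a numerically stable realization remain open.

## Appendix

### A Proof of Proposition 1

Put $L=2N|w-z|$, $h=(w-z)/L$ and $g(s)=f(z+Ls)$. Give polynomials of degree at most $N$ the Euclidean norm of their coefficients. Differentiation $\partial$ has norm at most $N$, so $\|h\partial\|\le1/2$. Also $|\partial g|\ge|g|$, because $g(0)=0$. Taylor's formula gives
$$|g(\cdot+h)-g|\ge\Big(1-\sum_{j\ge2}\frac{2^{1-j}}{j!}\Big)|h\partial g|\ge\frac{|g|}{3N}.$$
The coefficients of the difference are $L^k(f_k(w)-f_k(z))$. They vanish for $k=0$ and $k=N$. Hence
$$\sum_{k=1}^{N-1}L^{2k}|f_k(w)-f_k(z)|^2\ge\frac1{9N^2}\sum_{k=1}^{N-1}L^{2k}\Big(|f_k(z)|^2+\frac{L^{2(N-k)}}N\Big).$$
This inequality must hold termwise for some $k$. Since $L^{N-k}/\sqrt N\ge\delta^N$, we get
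$$3N|f_k(w)-f_k(z)|\ge\max\{|f_k(z)|,\delta^N\}.$$
The triangle inequality gives $|f_k(w)|\le(3N+1)|f_k(w)-f_k(z)|$. ∎

### B Proof of Proposition 2

**a)** Expanding the product gives $\mathcal K=\sum_\alpha c_\alpha p_\alpha(s)p_\alpha(s')$, with $c_\alpha>0$ and real polynomials $p_\alpha$. Thus
$$G=\sum_\alpha c_\alpha\,p_\alpha(C)e_1\,(p_\alpha(C)e_1)^{\rm T}.$$
The $p_\alpha$ include $f_{N-1}^j$ for $0\le j<N$, and $f_{N-1}^j$ has degree exactly $j$. So $G>0$.

The operator $\mathcal L$ commutes with transposition, and $\mathrm{adj}(\mathcal X_j)$ is a polynomial in $\mathcal L$. Hence $S$ is symmetric, and
$$Z_{ab}G+GZ_{ab}^{\rm T}=-2SG^{-1}S-2e^{-\ell}G<0.$$
Therefore $Z_{ab}$ is Hurwitz.

The matrix $G$ results from applying $N^{O(1)}\ell^2$ operators $X\mapsto4^lX+f_k(C)Xf_k(C)^{\rm T}$ to $e_1e_1^{\rm T}$. Each has degree at most $2N$. The operator applied to $G$ in (5) is a sum of $4\ell^2+1$ terms of degree $N^{O(1)}$ with positive denominators. So $G$ and $S$ have degree $N^{O(1)}\ell^2$. Formula (6) multiplies this bound by $O(N)$.

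**b)** *Step 1: choice of $a$.* The $N$ open discs of radius $e^{-N\ell}$ centered at $-2ae^{-N\ell}$ are disjoint, and $\chi$ has at most $N-1$ critical values. So for some $a$, $|f(c)|\ge e^{-N\ell}$ at every critical point $c$. Let $z_1,\dots,z_N$ be the roots of this $f$.

For $0\le t\le2Ne^{-N\ell}$, every root of $\chi+t$ is within $t^{1/N}\le2e^{-\ell}$ of a root of $\chi$. In particular $|z_i|\le2$. As $t$ varies, the roots move continuously within the components of a union of $N$ discs of radius $2e^{-\ell}$. After relabeling,
$$|z_i-\zeta_i|\le4Ne^{-\ell}. \tag{B1}$$
Moreover, counting critical points with multiplicity,
$$\prod_{i\ne k}|z_i-z_k|=N^N\prod_c|f(c)|\ge e^{-N^2\ell}.$$
Each factor on the left is at most $4$. So each is at least $4^{-N^2}e^{-N^2\ell}\ge\delta:=e^{-2N^2\ell}$.

*Step 2: $G$ is almost diagonal in the eigenbasis.* Let $V$ have rows $(1,z_i,\dots,z_i^{N-1})$. Then $VC=\mathrm{diag}(z_i)V$ and $Ve_1=(1,\dots,1)^{\rm T}$. Hence $\Gamma=VGV^*$ has entries $\Gamma_{ij}=\mathcal K(z_i,\bar z_j)$.

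For $\xi>0$ and $v,w\in\mathbb C$,
$$\frac{|\xi^2+v\bar w|^2}{(\xi^2+|v|^2)(\xi^2+|w|^2)}=1-\frac{\xi^2|v-w|^2}{(\xi^2+|v|^2)(\xi^2+|w|^2)}\le1. \tag{B2}$$
The ratio $|\Gamma_{ij}|^2/(\Gamma_{ii}\Gamma_{jj})$ is a product of such factors, with $\xi=2^l$, $v=f_k(z_i)$ and $w=f_k(z_j)$.

Let $i\ne j$, take $k$ from Proposition 1, and put $\mu=\max\{|v|,|w|,\delta^N\}$. We have $\delta^N\le\mu\le5^N$. So some $l$ with $|l|\le3N^3\ell$ satisfies $\mu\le2^l\le2\mu$. For this $k$ and $l$, the factor (B2) is at most
$$1-\frac{|v-w|^2}{4\xi^2}\le1-\frac1{256N^2}.$$
It occurs $2048N^2\ell$ times. With $M=\mathrm{diag}(\Gamma_{ii}^{-1/2})V$, we conclude that
$$MCM^{-1}=\mathrm{diag}(z_i),\qquad MGM^*=I+E,\qquad E_{ii}=0,\quad|E_{ij}|\le e^{-4\ell}. \tag{B3}$$

*Step 3: choice of $b$.* In the coordinates $X\mapsto MXM^*$, the operator $\mathcal L$ multiplies entry $(i,k)$ by $u_{ik}=(z_i+\bar z_k)/2$.

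As $(j,b)$ varies, the numbers $\ln\xi_j$ are distinct integer multiples of $1/(N_1\ell)$. For each nonzero $u_{ik}$, at most one of them is closer than $1/(2N_1\ell)$ to $\ln|u_{ik}|$. This excludes at most $N^2$ values of $b$. For a remaining value, and all $i,k,j$,
$$|u_{ik}^2+\xi_j^2|\ge\big||u_{ik}|^2-\xi_j^2\big|\ge\frac{\max\{|u_{ik}|^2,\xi_j^2\}}{2N_1\ell}. \tag{B4}$$
Since $\xi_j^2\ge e^{-4\ell}$, it follows that $|\det\mathcal X_j|\ge e^\ell\nu$. Hence
$$\vartheta_j:=\frac{(\det\mathcal X_j)^2}{(\det\mathcal X_j)^2+\nu^2}\in[1-e^{-2\ell},1].$$
Entry $(i,k)$ of $MSM^*$ equals $\tau(u_{ik})(I+E)_{ik}$, where
$$\tau(u)=\frac{\sqrt2}{\pi\ell}\sum_{|j|\le2\ell^2}\vartheta_j\,\xi_j^{1/2}\frac{u^2}{u^2+\xi_j^2}.$$
By (B4), $|\tau(u_{ik})|=O(N_1\ell e^\ell)$. By (B3) and $\ell\ge N$, the off-diagonal part of $MSM^*$ has norm $O(N^3\ell e^{-3\ell})=O(e^{-\ell})$.

*Step 4: the diagonal.* For real $u$ with $|u|\le2$,
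$$|u|^{1/2}=\int_{\mathbb R}\psi(y)\,dy,\qquad\psi(y)=\frac{\sqrt2}\pi\,\frac{e^{y/2}u^2}{u^2+e^{2y}}.$$
We use the following bound [13, Theorem 5.1]. Suppose a function is analytic in $|\mathrm{Im}\,y|<\alpha$, tends to zero uniformly there at infinity, and has $L^1$ norm at most $M_0$ on each horizontal line of the strip. Then the infinite trapezoidal sum with step $h$ has error at most $2M_0/(e^{2\pi\alpha/h}-1)$.

In the strip $|\mathrm{Im}\,y|<\pi/4$ we have $|u^2+e^{2y}|\ge(u^2+|e^{2y}|)/\sqrt2$. So the bound applies to every real translate of $\psi$, with $M_0=2$ and $h=1/\ell$. The terms with $|j|>2\ell^2$ contribute $O(e^{-\ell})$, because $\psi(y)\le\min\{e^{y/2},4e^{-3y/2}\}$ for real $y$. All terms are nonnegative, so the factors $\vartheta_j$ change the sum by $O(e^{-2\ell})$. Thus $\tau(u)=|u|^{1/2}+O(e^{-\ell})$.

Since $u_{ii}=\mathrm{Re}\,z_i$, we obtain
$$MSM^*=\mathrm{diag}(|\mathrm{Re}\,z_i|^{1/2})+O(e^{-\ell}).$$
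For any $X$, $MXG^{-1}M^{-1}=(MXM^*)(I+E)^{-1}$, and $\|E\|\le e^{-\ell}$. Substitution into (6) gives
$$MZ_{ab}M^{-1}=\mathrm{diag}(\mathrm i\,\mathrm{Im}\,z_i-|\mathrm{Re}\,z_i|)+O(e^{-\ell}).$$
Together with (B1), this proves b). ∎

### C Proof of Proposition 3

**a)** The pair $(C_q,e_1)$ is controllable, so $W>0$. Block multiplication gives $\mathbf Z\mathbf W+\mathbf W\mathbf Z^{\rm T}=-\mathbf e\mathbf e^{\rm T}$. The characteristic polynomial of $\mathbf Z$ is $q^\rho$. Hence the $p\rho$ components of $\psi(t)=e^{\mathbf Zt}\mathbf e$ lie in $\mathcal E$ and have Gram matrix $\mathbf W>0$. They form a basis of $\mathcal E$.

Write $x=X\psi$, $u=U\psi$ and $v=\mathrm{vec}[X;U]$. Problem (7) is to minimize $v^{\rm T}(\mathbf W\otimes I_{n+m})v$ subject to $Tv=(0,x_0)$.

This problem is feasible for every $x_0$. Indeed, choose a complex gain $K_0$ for which the characteristic polynomial of $A+BK_0$ divides $q$, and take the real parts of the resulting state and input.

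The first block row of $T$ is surjective. If $\Pi$ is orthogonal to its range, then $\Pi\mathbf Z^{\rm T}=A^{\rm T}\Pi$ and $B^{\rm T}\Pi=0$. So $B^{\rm T}(A^{\rm T})^k\Pi=0$ for all $k$, and controllability gives $\Pi=0$. Together with feasibility, this shows that $T$ is surjective. Formula (8) is now the usual constrained least-squares formula.

**b)** Restricting the trajectories cannot lower the minimum, so $\hat P\ge P>0$. Let $(x,u)$ be the minimizer for $x_0$. Since $\mathcal E$ is shift-invariant, its tail is feasible for the initial state $x(t)$. Therefore
$$x(t)^{\rm T}\hat Px(t)\le x_0^{\rm T}\hat Px_0-\int_0^t(|x|^2+|u|^2)\,ds.$$
Differentiating at $t=0$ gives
$$2x_0^{\rm T}\hat P(Ax_0+Bu(0))+|x_0|^2+|u(0)|^2\le0.$$
The left side is smallest when $u(0)=Kx_0$. Hence $\hat Q\ge I$. Finally,
$$(A+gBK)^{\rm T}\hat P+\hat P(A+gBK)=-\hat Q-(2g-1)K^{\rm T}K.$$
This proves stability for $g\ge1/2$. Comparison with (3) at $g=1$ gives $P_K\le\hat P$. ∎

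### D Proof of Theorem 1

Take $c_1\ge2$, so that $\ell\ge N$. The polynomial $q$ is Hurwitz by Proposition 2a), and part b) follows from Proposition 3.

**a)** The coefficients of $\chi$ have degree $O(n)$ in $(A,B)$, and $p=N^2N_1$. By Proposition 2a) and Cramer's rule, $C_q$, $W$ and $W^{-1}$ have degree $n^{O(1)}\ell^2$ on the set of all pairs.

The entries of $T$ and $\mathbf W^{-1}$ are affine in those of $A$, $B$, $C_q$ and $W^{-1}$. So the matrix inverted in (8) has degree $n^{O(1)}\ell^2$, independently of $\rho$. Its dimension is $n(p\rho+1)$. Thus, on the controllable pairs, $\hat P$ and $K$ have degree at most
$$n^{O(1)}\ell^2\rho\le n^{O(1)}\log\kappa\,\log(\kappa/\varepsilon).$$

The construction consists of $(n\log(\kappa/\varepsilon))^{O(1)}$ sums, products, determinants, adjugates and characteristic polynomials of matrices whose dimensions obey a bound of the same form. Berkowitz's algorithm [17] computes the last three in polynomially many operations without division. Keeping numerators and denominators separately gives the operation count.

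**c)** Let $(A,B)\in\mathcal P_\kappa$.

*Step 1: a polynomial right inverse.* The pseudoinverse of the controllability matrix has blocks $T_k$ with $\sum_{k<n}A^kBT_k=I$ and $\|T_k\|\le\kappa$. Put
$$H(s)=-\sum_{k=0}^{n-1}\begin{bmatrix}\sum_{j<k}s^jA^{k-1-j}BT_k\\ s^kT_k\end{bmatrix}.$$
Then $H$ has degree at most $n-1$, and
$$[sI-A\ \ {-B}]\,H(s)=I,\qquad\|H(s)\|\le2n^2\kappa^n(1+|s|)^{n-1}. \tag{D1}$$

*Step 2: distance of the poles from the imaginary axis.* Let $(v_1,v_2)$ be an eigenvector of $D$ with eigenvalue $\lambda$. Then $|\lambda|\le\|D\|\le2\kappa^2$ and $v_1=(\lambda I-A^{\rm T})v_2$, so $v_2\ne0$. The two block equations give
$$\eta^2:=|v_1|^2+|B^{\rm T}v_2|^2=2(\mathrm{Re}\,\lambda)\,v_2^*v_1\le2|\mathrm{Re}\,\lambda|\,|v_2|\,\eta.$$
Since $\eta=|v_2^{\rm T}[\lambda I-A\ \ {-B}]|$, (D1) gives $|v_2|\le\eta\|H(\lambda)\|$. Hence
$$|\mathrm{Re}\,\lambda|\ge\frac1{2\|H(\lambda)\|}\ge\kappa^{-O(n)}.$$
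Together with $|\lambda|\le2\kappa^2$, this yields
$$|s-\lambda|\ge\kappa^{-O(n)}(1+|s|)\quad\text{for imaginary }s. \tag{D2}$$

*Step 3: an accurate factor of $q$.* Put $h(s)=\det(sI-F)^2$. Its roots are the eigenvalues of $D$ reflected into the left half-plane. Let $\Lambda$ be the diagonal matrix of these roots. By Proposition 2b), $q$ has a real monic factor
$$\hat h(s)=\det(sI-\Lambda-E'),\qquad\|E'\|=O(n\kappa^2e^{-\ell}).$$
We have $\hat h/h=\det(I-(sI-\Lambda)^{-1}E')$. By (D2), on the imaginary axis,
$$\|(sI-\Lambda)^{-1}E'\|\le\frac{\kappa^{O(n)}e^{-\ell}}{1+|s|}.$$
So, if $c_1$ is a large enough absolute constant, the strictly proper function $w=1-h/\hat h$ satisfies
$$|w(s)|\le\frac1{\kappa(1+|s|)}\quad\text{for imaginary }s. \tag{D3}$$

*Step 4: a feasible trajectory.* The Laplace transform of the optimal state and input is $v_*(s)=[I;K^*](sI-F)^{-1}x_0$. Define
$$v=v_*+w^\rho(Hx_0-v_*).$$
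By (D1), $[sI-A\ \ {-B}]\,v=x_0$. Since $\rho\ge n$, $v$ is strictly proper. Also
$$\hat h^\rho v=\big(\hat h^\rho-(\hat h-h)^\rho\big)v_*+(\hat h-h)^\rho Hx_0$$
is a polynomial, because the first bracket is divisible by $h$. So $v$ is the transform of a trajectory that is feasible in (7).

Let $J^*=x_0^{\rm T}Px_0$. Along the optimal trajectory,
$$|x_0|^2=-2\int_0^\infty x^{\rm T}(Ax+Bu)\,dt\le3\kappa J^*.$$
Parseval's identity, (D1) and (D3) now give
$$\|v-v_*\|_{H^2}\le\kappa^{-\rho}\big(2n^2\kappa^n|x_0|+\sqrt{J^*}\big)\le\kappa^{4n-\rho}\sqrt{J^*}\le\frac\varepsilon3\sqrt{J^*}.$$
Hence $x_0^{\rm T}\hat Px_0\le(1+\varepsilon/3)^2J^*\le(1+\varepsilon)J^*$. Since $P_K\le\hat P$, part c) follows. ∎

### E Proof of Theorem 2

By (10), $\Upsilon=\Omega\theta$. So $\tilde\theta=\hat\theta-\theta$ satisfies
$$\tilde\theta(t)=e^{-\gamma\int_0^t\Omega\,ds}\,\tilde\theta(0).$$
This proves monotonicity. It also shows that the gain is bounded, so the state has no finite escape time.

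We have $\Delta_\theta(A,B)\ne0$ and $\varphi\in\mathrm{FE}$. Hence $\Omega(t)\ge\Omega(t_e)>0$ for $t\ge t_e$, and $\tilde\theta$ decays exponentially.

The error $e=x-x_{ref}$ obeys $\dot e=(A+BK)e+B\tilde\theta^{\rm T}[x;r]$. The matrix $A+BK$ is Hurwitz, so $x_{ref}$ is bounded. Choose $0<\alpha<\gamma\Omega(t_e)$ smaller than its decay rate. Variation of constants gives, for some $c$,
$$e^{\alpha t}|e(t)|\le c+c\int_0^t\|\tilde\theta(s)\|\,e^{\alpha s}\big(|e(s)|+1\big)\,ds.$$
Both $\|\tilde\theta\|$ and $e^{\alpha s}\|\tilde\theta\|$ are integrable. By Gronwall's inequality, $e^{\alpha t}|e(t)|$ is bounded. The last claim is Theorem 1c). ∎

### F Proof of Theorem 3

**a)** We use Newman's inequality [10]. If $g\not\equiv0$ is a quotient of polynomials of degree at most $d$, then for $0<t_0<1$,
$$\int_{t_0}^1\ln\Big|\frac{g(t)}{g(-t)}\Big|\frac{dt}t\le\pi^2d. \tag{F1}$$
Indeed, each zero or pole $z$ contributes at most $\int_0^\infty\ln\big|\frac{t+|z|}{t-|z|}\big|\frac{dt}t\le\frac{\pi^2}2$.

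Below, $c(n)$ denotes positive constants that depend only on $n$, and $\kappa$ is large in terms of $n$. We restrict a $(\kappa,\varepsilon)$-optimal parametrization to two lines of plants, indexed by a real parameter $t$, and write $K(t)$ for its gain. Only the first input acts on these plants.

*First family.* Put $\beta=\kappa^{-1/2}$. For $|t|\le1$, consider
$$\dot x_1=tx_2+\beta u_1,\qquad\dot x_2=x_1,\qquad\dot x_j=x_{j-1}-x_j\quad(3\le j\le n).$$
Here $\|A\|\le3$. The controllability matrix of the first input is $\beta$ times a unit triangular matrix with entries bounded by $c(n)$. So these plants lie in $\mathcal P_\kappa$.

For $t>0$, $\det(-A)=-t$, whereas stability requires $\det(-A-BK)>0$. The determinant is Lipschitz on bounded sets, so
$$\|K(t)\|\ge\frac{t}{c(n)\beta}. \tag{F2}$$

For $t<0$, the feedback $u_1=-x_1$ is stabilizing. Along its trajectories,
$$(x_1^2+|t|x_2^2)^{\boldsymbol\cdot}=-2\beta x_1^2,\qquad(x_1x_2+\beta x_2^2/2)^{\boldsymbol\cdot}=x_1^2-|t|x_2^2.$$
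Integration gives $\int x_1^2\le|x_0|^2/(2\beta)$ and $\int x_2^2\le2|x_0|^2/(\beta|t|)$. The other states are outputs of stable lags of unit gain. So $\|P_K\|\le2\|P\|\le c(n)/(\beta|t|)$. Equation (3) gives $\|K\|^2\le2\|P_K\|(3+\beta\|K\|)$. Therefore
$$\|K(t)\|\le c(n)(\beta|t|)^{-1/2}\qquad(-1\le t\le-\beta). \tag{F3}$$

The function $g(t)=\mathrm{tr}(K(t)^{\rm T}K(t))$ has degree at most $2d$. By (F2) and (F3), for $\beta^{1/6}\le t\le1$,
$$\frac{g(t)}{g(-t)}\ge\frac{t^3}{c(n)\beta}\ge\beta^{-1/3}.$$
Inequality (F1) yields
$$d\ge\frac{\ln^2\kappa}{144\pi^2}.$$
This proves a) for $\varepsilon\ge\kappa^{-12}$.

*Second family.* Let $\varepsilon<\kappa^{-12}$. For $1/\kappa\le|t|\le1$, consider
$$\dot x_j=x_{j+1}\quad(j<n),\qquad\dot x_n=tu_1.$$
These plants lie in $\mathcal P_\kappa$. Dividing a fixed stabilizing gain for $t=1$ by $t$ shows that $\|P\|\le c(n)\kappa^2$.

Since $Ae_1=0$, the $(1,1)$ entry of (2) gives $|K^*_{11}|=1$. Stability requires $\det(-F)=-tK^*_{11}>0$. Hence $K^*_{11}=-\mathrm{sign}\,t$.

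Put $E=P_K-P$ and $\tilde K=K-K^*$. Equations (2) and (3) imply
$$(A+BK)^{\rm T}E+E(A+BK)=-\tilde K^{\rm T}\tilde K,\qquad0\le E\le\varepsilon P.$$
So $\|\tilde K\|^2\le2\varepsilon\|P\|(1+\|P\|+\|\tilde K\|)$, and
$$\|\tilde K\|\le4\sqrt\varepsilon\,(1+\|P\|)\le\kappa^3\sqrt\varepsilon\le\varepsilon^{1/4}.$$
For $g=1-K_{11}$ and $1/\kappa\le t\le1$, we have $g(t)\ge1$ and $|g(-t)|\le\varepsilon^{1/4}$. By (F1),
$$d\ge\frac{\ln\kappa\,\ln(1/\varepsilon)}{4\pi^2}.$$
This proves a) in the remaining range.

**b)** Identify $\mathbb R^2$ with $\mathbb C$, and consider $\dot x=\mathrm i\omega x+\beta u$ with $\beta>0$. Then $P=1/\beta$ and
$$D=-\mathrm i\omega I+\begin{bmatrix}0&\beta^2\\1&0\end{bmatrix}.$$
Put $s_\pm=-\mathrm i\omega\pm\beta$ and $f_\pm=f(s_\pm)$. We obtain $\Phi_{11}=(f_++f_-)/2$ and $\Phi_{21}=(f_+-f_-)/(2\beta)$. So the gain is multiplication by $-k$, where
$$k=\frac{f_+-f_-}{f_++f_-}.$$

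Write $f=f_1/f_2$ in lowest terms, and let $p_f=\deg f_1+\deg f_2$. The function
$$\frac{1+k}{1-k}=\frac{f_1(s_+)f_2(s_-)}{f_2(s_+)f_1(s_-)}$$
is a quotient of polynomials of degree at most $d$ in $(\omega,\beta)$. The fraction on the right is reduced, because $s_+$ and $s_-$ are independent linear forms. Hence $d\ge p_f$.

Now fix $\beta=1/\kappa$. For $|\omega|\le\kappa$, the plant lies in $\mathcal P_\kappa$. The formula for $k$ is valid for all but finitely many $\omega$, since $f_+/f_-\to1$ as $\omega\to\infty$. Stability gives $\mathrm{Re}\,k>0$, and
$$\frac{P_K}P=\frac{1+|k|^2}{2\,\mathrm{Re}\,k}=\frac{|f_+|^2+|f_-|^2}{|f_+|^2-|f_-|^2}\le1+\varepsilon.$$
So $|f_+/f_-|^2\ge2/\varepsilon$, and
$$\int_{-\kappa}^\kappa\ln|f_+/f_-|\,d\omega\ge\kappa\ln(2/\varepsilon).$$
A zero or pole $z$ of $f$ contributes to this integral at most
$$\int_{\mathbb R}\Big|\ln\Big|\frac{s_+-z}{s_--z}\Big|\Big|\,d\omega=\pi\big|\,|\beta-\mathrm{Re}\,z|-|\beta+\mathrm{Re}\,z|\,\big|\le\frac{2\pi}\kappa.$$
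Therefore $d\ge p_f\ge\kappa^2\ln(2/\varepsilon)/(2\pi)$. ∎
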